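# How far can a normalized representation collapse?

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive methods usually normalize each embedding to unit length, while solvable theories of their landscape fix only the average length. Those theories allow collapse down to rank one. How far does collapse go under the normalization that is actually used? For bias-free linear models we show that it stops at rank three. With nondegenerate Gaussian augmentation, every local minimum has rank at least three whenever the dimensions permit, for arbitrary data, temperature and batch size. Rank three is attained at every temperature. In a Gaussian content–style model we find the exact stability boundary of the solution that discards the style. With three content features and weak content noise, the optimum has rank exactly three. With two, it has full rank, and its style eigenvalues follow a power law with exponent $I_0(t)/I_1(t)$, where $t$ is the inverse temperature. These optima are local for all $t$ and global for $t\le1$.

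## 1 Introduction

Self-supervised learning (SSL) often produces representations that occupy a proper subspace of the output space. Ziyin et al. (2023) explained this dimensional collapse through a quartic landscape, whose stationary points they found in closed form. They also showed that collapse is useful when it removes task-irrelevant style features.

To include normalization, they imposed $\mathbb E|f(x)|^2=\text{const}$, and noted that this is weaker than normalizing each sample. In the resulting theory, strong augmentation can remove any chosen direction, and a single direction can be the only survivor. We determine how much of this picture extends to the true operation $f\mapsto f/|f|$.

Our thesis is that *the low-rank landscape of a normalized model is governed by the inputs that it maps close to zero*. A new output coordinate of size $\varepsilon$ turns an embedding by an angle of order $\varepsilon/|f(x)|$. Its effect on the loss is therefore weighted by $|f(x)|^{-2}$, which is integrable only in dimension three or more. We prove that

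1. no local minimum has rank one or two unless the input or output dimension forces it, and this lower bound is sharp;
2. with $k\ge3$ content features, style collapse has an explicit stability boundary;
3. with $k=2$, the average-norm theory can predict rank two when the true global minimum has arbitrarily large rank.

## 2 Related Works

**Linear theories of collapse.** Jing et al. (2022) studied the dynamics of linear InfoNCE, and Bansal et al. (2024) studied its minimizers on Gaussian mixtures. Neither analysis normalizes individual samples. Ziyin et al. (2023) and Gui et al. (2023) replace per-sample normalization by a population average. The former is the closest work to ours, and we adopt its setting and its content–style question.

**Exact normalization.** Wang and Isola (2020) decomposed normalized InfoNCE into alignment and uniformity. Li et al. (2025) observed that collinear free embeddings can be stationary. Bao (2023) showed that the cosine loss can prevent complete collapse of non-contrastive dynamics, in a high-dimensional limit where norms concentrate. Zhao et al. (2026) expanded the uniformity term around the uniform law, and showed that near this law InfoNCE rejects small noise within a fixed sphere. We use a special case of their expansion in Appendix A.4. Our mechanism is different: noise enters before normalization, opens a new dimension, and acts where the norm is small. We know of no earlier rank bound beyond the trivial one for this exactly normalized landscape.

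## 3 A Landscape Theory of Exact Normalization

A view is $x=\hat x+\epsilon\in\mathbb R^{d_0}$. The clean point $\hat x$ has any distribution with a finite second moment, for example a finite training set. The noise $\epsilon\sim\mathcal N(0,C)$, with $C\succ0$, is drawn independently for each view. The embedding is $u=f(x)/|f(x)|\in\mathbb R^{d_1}$. In this section $f(x)=Wx$ with $W\ne0$.

The **population loss** is
$$L=-t\,\mathbb E[u\cdot u']+\beta\,U(u),\qquad U(u)=\mathbb E_u\log\mathbb E_{\tilde u}\,e^{t\,u\cdot\tilde u}.\tag{1}$$
Here $u'$ comes from a second view of the same clean point, and $\tilde u$ is an independent copy of $u$. The case $\beta=1$ is InfoNCE, and general $\beta>0$ is the $\beta$-InfoNCE of Ziyin et al. The inverse temperature $t>0$ is their squared normalization radius.

A **batch loss** is $L=\mathbb E\,\ell\big((u_i\cdot u_j)_{i<j\le n}\big)$, where $\ell$ is convex and $C^2$. The clean points of the $n$ views may have any joint law, and they repeat for positive pairs.

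We call a batch loss **contrastive** if some index $i$ has the following property. For every $r$ and all unit vectors $u_j\in\mathbb R^r$ with $j\ne i$, the loss is not an affine function of $u_i$ on the unit ball of $\mathbb R^r$. InfoNCE, NT-Xent and their weighted versions are contrastive whenever the denominator has at least two terms. So is the spectral contrastive loss (HaoChen et al., 2021). In each case, take $i$ to be a negative sample.

Table 1 summarizes the results. All proofs are in Appendix A.

| Setting | Quartic theory, average norm | Exact normalization |
|---|---|---|
| Any data, $d_0,d_1\ge3$ | rank 1 is possible | rank $\ge3$, sharp |
| $k\ge3$ content features | style collapses if $\rho\ge2t/k$ | boundary $\Phi_k(\rho)=R_k(t)$ |
| $k=2$, $t<1$, $\rho$ near 1 | rank 2 | full rank $d_0$ |

*Table 1: The two normalizations compared. The last two rows use the model of Section 3.2.*

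### 3.1 A Lower Bound on the Rank

Let $\phi_1(\varepsilon)=\varepsilon$ and $\phi_2(\varepsilon)=\varepsilon^2\log(1/\varepsilon)$.

**Theorem 1.** *Let $L$ be the population loss with any $t,\beta>0$, or any contrastive batch loss. Every local minimum satisfies*
$$\operatorname{rank}W\ge\min(3,d_0,d_1).$$
*More precisely, suppose $W$ has rank $r\le2$ and $r<\min(d_0,d_1)$. Then there are vectors $e,w$ and a constant $\kappa>0$ such that, as $\varepsilon\downarrow0$,*
$$L(W+\varepsilon\,ew^T)-L(W)=-(\kappa+o(1))\,\phi_r(\varepsilon).$$

The sign has a simple cause. Near a zero of $f$, the directions $u$ and $-u$ are equally likely, and the new coordinate shrinks both toward the center of the old unit ball. Alignment is linear in each embedding, so its leading change cancels. Repulsion is convex in each embedding, so it strictly decreases. In ranks one and two, this gain exceeds every cost of order $\varepsilon^2$.

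### 3.2 Landscape of a Content–Style Model

Write $x=(c,g)\in\mathbb R^k\times\mathbb R^m$ for content and style, with $m\ge1$ and $d_0=d_1=k+m$. Take centered Gaussian data with covariance $A_0$, where
$$A_0=\operatorname{diag}(\rho I_k,0),\qquad C=I-A_0,\qquad 0<\rho<1.$$
Each view is then standard Gaussian. In a positive pair, the contents have correlation $\rho$ and the styles are independent.

We use Eq. (1) with $\beta=1$. It depends only on $Q=W^TW$ up to a positive factor, and uniqueness and strictness are understood modulo this symmetry. The isotropic solution that discards the style is $W_0=\operatorname{diag}(I_k,0)$.

We first record what average normalization predicts. Part (a) is a special case of the theory of Ziyin et al. Part (b) shows that its prediction of collapse is not caused by the quartic truncation.

**Proposition 1.** *Drop per-sample normalization and impose $\operatorname{Tr}Q=t$. The matrix $Q=\frac tkW_0$ is the unique minimizer*

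*(a) of the quartic landscape $-\operatorname{Tr}[QA_0]+\operatorname{Tr}[Q^2]$ if and only if $\rho\ge2t/k$;*

*(b) of the full loss $\frac12\mathbb E|W(x-x')|^2+\mathbb E_x\log\mathbb E_{\tilde x}e^{-|W(x-\tilde x)|^2/2}$ if and only if*
$$2(1-\rho)\le(1+t/k)^{-1}+(1+t/k)^{-2}.$$

For exact normalization, let $I_\nu$ be the modified Bessel function and define
$$R_k(t)=\frac{I_{k/2}(t)}{I_{k/2-1}(t)}\in(0,1),\qquad F_k(z)={}_2F_1\!\left(\tfrac12,\tfrac32;\tfrac k2+1;z\right),\qquad \Phi_k(\rho)=\frac{\rho F_k(\rho^2)}{F_k(1)}.$$
For $k\ge3$, the function $\Phi_k$ increases continuously from $0$ to $1$.

**Theorem 2.** *Let $k\ge3$.*

*(a) For every $t>0$, $W_0$ is a strict local minimum if $\Phi_k(\rho)>R_k(t)$, and is not a local minimum if $\Phi_k(\rho)<R_k(t)$.*

*(b) If $t\le1$ and $\rho$ is sufficiently close to $1$, then $W_0$ is the unique global minimum.*

*(c) Both minimality statements persist for $A_0=\operatorname{diag}(\rho I_k,\rho_sI_m)$ and $C=I-A_0$, when $\rho_s>0$ is sufficiently small.*

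Taking $k=3$ shows that **the constant three in Theorem 1 cannot be improved**, at any temperature or in any dimension $d_0=d_1\ge4$, even for data of full rank. In this case the stability condition is elementary:
$$\frac{2}{\pi\rho^2}\Big(\arcsin\rho-\rho\sqrt{1-\rho^2}\Big)>\coth t-\frac1t.$$

The correction to the quartic theory does not vanish in high dimension. For fixed $t$ and $k\to\infty$, we have $F_k(1)\to1$ and $R_k(t)\sim t/k$. The critical correlation is thus asymptotic to $t/k$, half the value in Proposition 1(a).

For $k=2$, the value $F_2(1)$ is infinite, and Theorem 1 shows that some style must enter the representation. The next theorem shows that all of it does, and gives the amount.

**Theorem 3.** *Let $k=2$, and fix $m\ge1$ and $t>0$. There is a constant $K=K(m,t)>0$ with the following property. For all $\rho$ sufficiently close to $1$, the loss has a local minimum of full rank $m+2$. As $\rho\to1$, the eigenvalues $s_1\ge\dots\ge s_{m+2}$ of its $W^TW$ satisfy $s_2/s_1\to1$ and*
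$$\frac{s_j}{s_1}=(K+o(1))\,(1-\rho)^{I_0(t)/I_1(t)},\qquad j=3,\dots,m+2.$$
*If $t\le1$, every global minimum has these properties.*

The exponent is about $2.24$ at $t=1$, $1.43$ at $t=2$, and $1.05$ at $t=10$.

## 4 Implications

### 4.1 Limits on Good Collapses

A linear representation that ignores the style has rank at most $k$. By Theorem 1, when $k\le2$ and $d_1>k$, no local minimum ignores the style. Changing $\beta$, the temperature, the batch size or the strength of the noise cannot help. For example, Ziyin et al. exhibit a beneficial collapse with one content and one style coordinate. With two normalized outputs and nondegenerate noise, that example has no collapsed local minimum.

The rank can also fall when a feature is added. For $t\le1$ and weak content noise, the global minimum has rank $d_0$ with two content features and rank three with three.

### 4.2 Nonlinear Models and Bias

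The proof of Theorem 1 needs a zero of $f$, but does not need linearity. Let $f$ be continuous and affine on each of finitely many closed polyhedra $P_j$ with nonempty interiors that tile $\mathbb R^{d_0}$, as for a ReLU network. Suppose its values lie in a subspace $\mathcal S$. We say that $f$ has a *regular zero* if it vanishes somewhere and every image $f(P_j)$ containing $0$ contains a neighborhood of $0$ in $\mathcal S$.

**Proposition 2.** *Let $r=\dim\mathcal S\in\{1,2\}$ with $r<d_1$, and let $f$ have a regular zero and a trainable output bias. Then $f$ is not a local minimum of any loss in Theorem 1, with or without weight decay.*

A bias can instead remove the zeros, and then the rank bound fails. In the model of Section 3.2, put $v=1-|\mathbb Eu|^2$. The Hermite expansion gives $\mathbb E[u\cdot u']\le1-(1-\rho)v$, and Jensen's inequality gives $U\ge t(1-v)$. Hence
$$L\ge t(\beta-1)+t(1-\rho-\beta)v.$$
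A constant output is therefore optimal when $\beta<1-\rho$. The finding of Ziyin et al. that a bias permits complete collapse thus survives exact normalization.

**A connection to defects in physics.** Fixing the average norm is analogous to the spherical model of Berlin and Kac (1952), and it leaves a smooth Landau expansion. Under a pointwise constraint, the zeros of $f$ become defects: domain walls in rank one and vortices in rank two. They produce the non-analytic terms of Theorem 1. The rank-two instability resembles the escape of a liquid-crystal disclination into the third dimension (Cladis and Kléman, 1972; Meyer, 1973). The proofs do not use these analogies.

## 5 Conclusion

Under exact normalization, a bias-free linear contrastive model can collapse to rank three and no further. Average normalization misses this bound and can underestimate the optimal rank by an arbitrarily large amount.

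Theorem 1 concerns exact rank, and the third singular value may be very small. Theorem 3 quantifies it in one model only. Theorems 2 and 3 concern the population loss, and for $t>1$ we prove only local optimality. Global optimality at lower temperatures, and the effect of these singularities on training dynamics, remain open.

## A Proofs

We write $N(z)=z/|z|$, use the Frobenius norm for matrices, and write $a\lesssim b$ for $a=O(b)$. We often use the bound $|N(y+n)-N(y)|\le2|n|/|y|$.

### A.1 Variation of the Uniformity Term

**Lemma 1.** *Let $u=(\lambda\omega,b)$ be a random unit vector, with $\omega\in S^{r-1}$ and $\lambda\in[0,1]$. On the unit ball of $\mathbb R^r$, define*
$$Z_\omega(a)=\mathbb Ee^{ta\cdot\omega},\qquad V_\omega(a)=\log Z_\omega(a)+\mathbb E\big[e^{ta\cdot\omega}/Z_\omega(\omega)\big].$$
*Then*
$$U(u)-U(\omega)=\mathbb E[V_\omega(\lambda\omega)-V_\omega(\omega)]+O\big((\mathbb E|b|)^2\big).$$
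*If $(\omega,\lambda,b)$ and $(\omega,\lambda,-b)$ have the same law, the error is $O((\mathbb E|b|^2)^2)$. The constants depend only on $t$.*

*Proof.* Let $p=\mathbb E|b|^2$, so that $\mathbb E(1-\lambda)\le p\le\mathbb E|b|$. All partition functions below lie in $[e^{-t},e^t]$.

Deleting the factor $e^{tb\cdot\tilde b}$ changes $\log\mathbb E_{\tilde u}e^{tu\cdot\tilde u}$ by $O(|b|\,\mathbb E|b|)$. In the symmetric case this factor can first be replaced by $\cosh(tb\cdot\tilde b)$, so the change is $O(|b|^2p)$.

What remains is $\log(Z_\omega+\zeta)(\lambda\omega)$, where $\zeta(a)=\mathbb E[e^{ta\cdot\tilde\lambda\tilde\omega}-e^{ta\cdot\tilde\omega}]$. Both $\zeta$ and $\nabla\zeta$ are $O(p)$ on the ball. Therefore
$$\log(Z_\omega+\zeta)(\lambda\omega)=\log Z_\omega(\lambda\omega)+\frac{\zeta(\omega)}{Z_\omega(\omega)}+O\big(p^2+p(1-\lambda)\big).$$
Take expectations, and exchange the two independent copies in the second term. ∎

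### A.2 Proof of Theorem 1

**Lemma 2.** *Let $f:\mathbb R^{d_0}\to\mathbb R^r$ with $r\in\{1,2\}$, and let $h:\mathbb R^{d_0}\to\mathbb R$. Suppose there are constants $r_0,M>0$ such that, for each view $x$:*

- *$\mathbb Eh(x)^2<\infty$;*
- *given $(\hat x,h(x))$, the law of $f(x)$ on the ball of radius $r_0$ has a density $p\le M$ that is continuous at $0$;*
- *$h(x)p(0)\ne0$ almost surely.*

*Then each loss in Theorem 1 satisfies $L((f,\varepsilon h))-L(f)=-(\kappa+o(1))\phi_r(\varepsilon)$ for some $\kappa>0$.*

*Proof.* Put $\delta=\varepsilon|h|$. The perturbed embedding is $(\lambda\omega,b)$, where
$$\omega=N(f),\qquad\lambda=\frac{|f|}{\sqrt{|f|^2+\delta^2}},\qquad b=\frac{\varepsilon h}{\sqrt{|f|^2+\delta^2}}.$$

*Step 1: moment bounds.* For a given view, let $\mathbb E_*$ condition on all clean points and on that view's $h$. Integrating $b^2$ against the bounded density gives $\mathbb E_*b^2\lesssim\delta$ for $r=1$, and $\mathbb E_*b^2\lesssim\delta^2(1+\log_+(1/\delta))$ for $r=2$. In both cases, for small $\varepsilon$,
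$$\mathbb E_*b^2\lesssim(1+h^2)\,\phi_r(\varepsilon).\tag{2}$$
Set $s=3/4$ for $r=1$ and $s=1$ for $r=2$. Then $\mathbb E_*|b|\le\delta^s\,\mathbb E_*|f|^{-s}\lesssim\delta^s$. Distinct views are independent given the clean points, so Cauchy–Schwarz gives
$$\mathbb E|b_ib_j|+(\mathbb E|b|)^2\lesssim\varepsilon^{2s}=o(\phi_r(\varepsilon)),\qquad i\ne j.\tag{3}$$

*Step 2: reduction to single views.* For a batch loss, the new Gram entries are $\lambda_i\lambda_j\,\omega_i\cdot\omega_j+b_ib_j$. By (3), we may delete $b_ib_j$.

The loss is now a function of $(\lambda_1,\dots,\lambda_n)$ with bounded second derivatives. Its increment from $(1,\dots,1)$ is the sum of its single-coordinate increments, up to $O(\sum_{i\ne j}(1-\lambda_i)(1-\lambda_j))$. Since $1-\lambda\le|b|$, another use of (3) yields
$$L((f,\varepsilon h))-L(f)=\sum_i\mathbb E[V_i(\lambda_i\omega_i)-V_i(\omega_i)]+o(\phi_r(\varepsilon)).\tag{4}$$
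Here $V_i(a)$ is the conditional expectation, given the clean points, of the unperturbed loss with $\omega_i$ replaced by $a$. It is convex, and its first two derivatives are bounded by constants.

The population loss also has the form (4). Its alignment term is a batch loss with linear $\ell$, and Lemma 1 supplies one more term with $V=\beta V_\omega$.

*Step 3: convexity.* For a convex $C^2$ function $V$ on the ball, let $\bar V(\lambda)$ be the uniform average of $V(\lambda\omega)$ over $\omega\in S^{r-1}$. This function is even and convex, so it is nondecreasing on $[0,1]$.

If $V$ is not affine, then $\bar V(1)>\bar V(0)$. Otherwise the nonnegative convex function $V(a)-V(0)-a\cdot\nabla V(0)$ would vanish on the sphere, and hence on the ball. The strict inequality is preserved by averaging. It therefore holds for the distinguished index of a contrastive loss, and for $V_\omega$.

*Step 4: the limit.* Each term of (4) is the expectation of $\mathbb E_*G(f/\delta)$, where
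$$G(y)=V\Big(\frac{y}{\sqrt{1+|y|^2}}\Big)-V(N(y)),\qquad |G(y)|\lesssim\frac1{1+|y|^2}.$$
We have
$$\mathbb E_*G(f/\delta)=\delta^r\int_{|y|<r_0/\delta}G(y)\,p(\delta y)\,dy+O(\delta^2).$$
For $r=1$, dominated convergence gives
$$\frac{\mathbb E_*G}{\phi_1(\varepsilon)}\to-2|h|\,p(0)\int_0^\infty\Big[\bar V(1)-\bar V\Big(\frac y{\sqrt{1+y^2}}\Big)\Big]dy.$$
For $r=2$ and $|y|\ge1$, we have $G(y)=-N(y)\cdot\nabla V(N(y))/(2|y|^2)+O(|y|^{-4})$. Polar integration and the continuity of $p$ at $0$ give
$$\frac{\mathbb E_*G}{\phi_2(\varepsilon)}\to-\pi h^2p(0)\,\bar V'(1).$$
By Step 3, all these limits are nonpositive, and one is almost surely negative. Since $|G(f/\delta)|\lesssim b^2$, the bound (2) lets us pass the limit through the outer expectation. ∎

To prove Theorem 1, identify the range of $W$ with $\mathbb R^r$. Choose a unit vector $e$ orthogonal to this range, and $w\ne0$ with $WCw=0$. Given $\hat x$, the variables $f=Wx$ and $h=w\cdot x$ are independent nondegenerate Gaussians whose covariances do not depend on $\hat x$. Lemma 2 applies. ∎

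### A.3 Proof of Proposition 1

By Gaussian integration, the loss in (b) equals
$$\operatorname{Tr}[QC]-\tfrac12\log\det(I+Q)+\tfrac12\operatorname{Tr}(I+Q)^{-1}-\tfrac{d_0}2.$$
Both objectives are strictly convex in $Q$. At $\frac tkW_0$, each has gradient $\operatorname{diag}(\gamma I_k,0)$. In (a), $\gamma=2t/k-\rho$. In (b), $\gamma=1-\rho-\frac12(1+t/k)^{-1}-\frac12(1+t/k)^{-2}$. First-order optimality on $\{Q\succeq0:\operatorname{Tr}Q=t\}$ is equivalent to $\gamma\le0$. ∎

### A.4 The Landscape near $W_0$

In Sections A.4–A.7 we assume $k\ge2$. Constants may depend on $k,m,t$, but not on $\rho$.

**Coordinates.** After rescaling, every $Q\succeq0$ near $W_0$ is uniquely of the form $W^TW$ with
$$W=\begin{pmatrix}X&Y\\0&D\end{pmatrix},\qquad X\succ0,\quad\operatorname{Tr}X=k,\quad D\succeq0.$$
Here $X^2$ is the upper left block of $Q$ and $D^2$ is its Schur complement, so the coordinates are continuous in $Q$. Put
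$$\alpha=\|X-I\|,\qquad\nu^2=\|Y\|^2+\|D\|^2,\qquad\Lambda=\log(1/\nu),\qquad\eta=1-\rho^2.$$

**The alignment coefficient.** Define
$$\mu(c)=\mathbb E[N(c)\cdot N(c')\mid c],\qquad H(\nu)=\mathbb E\big[\mu(c)|c|^{-2};\,|c|>\nu\big].$$
We can write $c'=\rho c+\sqrt\eta\,\xi$ with $\xi$ standard Gaussian. Thus $\mu(c)=\mu_0(\rho|c|/\sqrt\eta)$, where $\mu_0(s)=\mathbb E[e_1\cdot N(se_1+\xi)]$ increases from $\mu_0(0)=0$. Moreover,
$$\mu_0(s)\le\min(1,s),\qquad1-\mu_0(s)\le2k/s^2.\tag{5}$$
The first bound follows from the total variation distance between $\xi$ and $\xi+se_1$. The second follows from $1-\mu_0(s)=\frac12\mathbb E|N(se_1+\xi)-e_1|^2$.

To compute $H(0)$, rescale $(c,c')=\sqrt\eta\,(y,y')$ in the joint density and expand $e^{\rho y\cdot y'}$. Only odd powers contribute. With $y,y'$ independent standard Gaussians at angle $\theta$,
$$H(0)=\eta^{k/2-1}\sum_{n\ge0}\frac{\rho^{2n+1}}{(2n+1)!}\,\mathbb E|y|^{2n-1}\,\mathbb E|y'|^{2n+1}\,\mathbb E\cos^{2n+2}\theta.$$
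Insert $\mathbb E|y|^s=2^{s/2}\Gamma(\frac{k+s}2)/\Gamma(\frac k2)$ and $\mathbb E\cos^{2n+2}\theta=(\frac12)_{n+1}/(\frac k2)_{n+1}$. The sum becomes a multiple of $\rho\,{}_2F_1(\frac{k-1}2,\frac{k+1}2;\frac k2+1;\rho^2)$. Euler's transformation (Abramowitz and Stegun, 15.3.3) then gives
$$H(0)=\frac{\Gamma(\frac{k-1}2)\Gamma(\frac{k+1}2)}{k\,\Gamma(\frac k2)^2}\;\rho F_k(\rho^2).\tag{6}$$

**The uniformity profile.** Let $Z_k(t)=\mathbb Ee^{t\omega_1}$ for $\omega$ uniform on $S^{k-1}$, so that $R_k=Z_k'/Z_k$. Abbreviate $Z=Z_k(t)$ and $R=R_k(t)$, and set
$$v(\lambda)=\log Z_k(t\lambda)+Z_k(t\lambda)/Z,\qquad\psi(s)=v(1)-v\big((1+s)^{-1/2}\big).$$
Then $\psi$ is bounded, $\psi(s)=tRs+O(s^2)$, and $|s\psi'(s)|\lesssim\min(1,s)$.

**Lemma 3.** *Let $\mathcal E=\nu^3\Lambda$ for $k\ge3$, and $\mathcal E=\nu^2\min(1,\nu\Lambda/\sqrt\eta)$ for $k=2$. There is $\kappa_1>0$ such that, for all small $\alpha$ and $\nu$,*
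$$L(W)-L(W_0)\ge\kappa_1\alpha^2+tH(\nu)\Big(\|D\|^2+\tfrac{k-1}k\|Y\|^2\Big)-\mathbb E\,\psi\Big(\frac{|Dg|^2}{|c|^2}\Big)-O(\mathcal E).\tag{7}$$
*When $X=I$ and $Y=0$, the two sides agree up to $O(\mathcal E)$.*

*Proof.* Write $\mathcal A(u)=\mathbb E[u\cdot u']$ and $u_X=(N(Xc),0)$. Let $T\varphi(c)=\mathbb E[\varphi(c')\mid c]$, which is a self-adjoint contraction on $L^2$. Polar integration gives
$$\mathbb E\min\Big(1,\frac{\nu^2}{|c|^2}\Big)\lesssim\nu^2\Lambda,\qquad\mathbb E\min\Big(1,\frac{\nu^4}{|c|^4}\Big)\lesssim\nu^{\min(k,3)}.\tag{8}$$

*Step 1: the content block.* We use the skew-product decomposition (Itô and McKean, 1965, §7.15). It states that the direction of a Brownian motion in $\mathbb R^k$, started away from zero, is a spherical Brownian motion run with an independent clock determined by the radial process.

Apply it to $c'=\rho c+\sqrt\eta\,\xi$, and recall that $|c|$ is independent of $N(c)$. The transition from $N(c)$ to $N(c')$ then multiplies spherical harmonics of degree $j$ by $\mathbb Ee^{-j(j+k-2)\tau/2}$, for a random time $\tau$. These multipliers decrease in $j$. The function $u_X$ of $N(c)$ has mean zero and unit norm, while $u_I$ has degree one. Hence $\mathcal A(u_X)\le\mathcal A(u_I)$.

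The density of $N(Xc)$ relative to the uniform law is
$$(\det X)^{-1}|X^{-1}\omega|^{-k}=1+\varphi(\omega),\qquad\varphi(\omega)=k\,\omega^T(X-I)\omega+O(\alpha^2).$$
Let $\mathcal K$ be the Markov operator with kernel $e^{t\omega\cdot\omega'}/Z$. Since $\int\varphi=0$,
$$U(u_X)-\log Z=\int(1+\varphi)\log(1+\mathcal K\varphi)=\langle\varphi,\mathcal K\varphi\rangle-\tfrac12\|\mathcal K\varphi\|_2^2+O(\alpha^3).$$
The leading part of $\varphi$ is a harmonic of degree two, with norm of order $\alpha$. By the Funk–Hecke formula, its eigenvalue is $I_{k/2+1}(t)/I_{k/2-1}(t)\in(0,1)$. Thus
$$U(u_X)-\log Z\gtrsim\alpha^2.\tag{9}$$

*Step 2: alignment.* Write $Wx=y+n$, with $y=(Xc,0)$ and $n=(Yg,Dg)$. Set $\Delta(c)=\mathbb E_gu-u_X$. The two styles are independent, so
$$\mathcal A(u)=\mathcal A(u_X)+2\langle\Delta,Tu_X\rangle+\langle\Delta,T\Delta\rangle.$$
Average over $\pm n$, using Taylor's theorem for $|n|\le|y|/2$ and trivial bounds otherwise. This gives
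$$|\Delta|\lesssim\min\Big(1,\frac{\nu^2}{|c|^2}\Big),\qquad\mathbb E_g|u-u_X|^2=\frac{\nu^2-|Y^TN(Xc)|^2}{|Xc|^2}+O\Big(\frac{\nu^4}{|c|^4}\Big).\tag{10}$$

By (8), $\mathbb E|\Delta|\lesssim\nu^2\Lambda$ and $|\langle\Delta,T\Delta\rangle|\lesssim\nu^{\min(k,3)}$. For $k=2$, the conditional density of $c'$ is at most $1/(2\pi\eta)$. Hence $\sup|T\Delta|\lesssim\nu^2\Lambda/\eta$, which also gives $|\langle\Delta,T\Delta\rangle|\lesssim\nu^4\Lambda^2/\eta$. In every case the quadratic term is $O(\mathcal E)$.

Rotational symmetry gives $Tu_I=\mu u_I$. As $|u_X-u_I|\le2\alpha$, we have $Tu_X=\mu u_X+O(\alpha)$ uniformly. Also $2\Delta\cdot u_X=-\mathbb E_g|u-u_X|^2$. Therefore
$$\mathcal A(u_X)-\mathcal A(u)=\mathbb E\big[\mu|u-u_X|^2\big]+O(\alpha\nu^2\Lambda+\mathcal E).$$

Use (10) on $|c|>\nu$ and $|u-u_X|\le2$ elsewhere. The error is $O(\mathbb E[\mu\min(1,\nu^4/|c|^4)])$. It is $O(\nu^3)$ for $k\ge3$, and $O(\nu^2\min(1,\nu/\sqrt\eta))$ for $k=2$ by (5). Replacing $X$ by $I$ in the main term costs $O(\alpha\nu^2\Lambda)$. Averaging over $N(c)$ yields
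$$\mathcal A(u_X)-\mathcal A(u)=H(\nu)\Big(\|D\|^2+\tfrac{k-1}k\|Y\|^2\Big)+O(\alpha\nu^2\Lambda+\mathcal E).\tag{11}$$

*Step 3: uniformity.* Since $x$ is standard Gaussian, $U$ depends only on the singular values of $W$. We have
$$WW^T=\operatorname{diag}(X^2,0)+O(\nu^2),\qquad W=\operatorname{diag}(X,D)\,(I+O(\nu)).$$
By the first identity, the top $k$ singular values are those of $X$ up to $O(\nu^2)$. By the second, the others are those of $D$ times $1+O(\nu)$. We may thus replace $W$ by $\operatorname{diag}(X',D')$, where $X'=X+O(\nu^2)$ and $|D'g|=(1+O(\nu))|Dg|$.

Apply the symmetric case of Lemma 1 with
$$\omega=N(X'c),\qquad\lambda=(1+s')^{-1/2},\qquad s'=|D'g|^2/|X'c|^2.$$
By (8), $\mathbb E|b|^2\lesssim\nu^2\Lambda$. We have $V_{N(c)}(a)=v(|a|)$ and $\nabla V_\omega=\nabla V_{N(c)}+O(\alpha+\nu^2)$. Finally, $s'=(1+O(\alpha+\nu))|Dg|^2/|c|^2$. The bound on $s\psi'(s)$ now gives
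$$U(u)=U(u_{X'})-\mathbb E\,\psi(|Dg|^2/|c|^2)+O\big((\alpha+\nu)\nu^2\Lambda\big).\tag{12}$$

By (9) and scale invariance, $U(u_{X'})-\log Z\ge2\kappa_1\alpha^2-O(\nu^4)$ for some $\kappa_1>0$. Combine this with Step 1, (11) and (12), and use $O(\alpha\nu^2\Lambda)\le\kappa_1\alpha^2+O(\nu^4\Lambda^2)$. Since $\nu^4\Lambda^2\le\nu^3\Lambda\le\mathcal E$, we obtain (7).

If $X=I$ and $Y=0$, we can take $X'=I$. Then (11) and (12) give equality up to $O(\mathcal E)$. ∎

### A.5 Locating the Global Minima

**Lemma 4.** *Let $t\le1$. As $\rho\to1$, all global minimizers $Q$, scaled to have trace $k$, converge to $W_0$.*

*Proof.* By dominated convergence, $L$ is jointly continuous on the compact set $\{Q\succeq0:\operatorname{Tr}Q=k\}\times\{0\le\rho\le1\}$. It therefore suffices to show that $W_0$ is the unique minimizer at $\rho=1$, where $L(W_0)=-t+\log Z$.

For any $W\ne0$, write $Wx=y+n$, where $y$ is linear in $c$ and $n$ is linear in $g$. Let $P$ be the orthogonal projection onto a $k$-dimensional subspace containing every $y$. Put $b=(I-P)u$ and $p=\mathbb E|b|^2$.

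*Alignment.* Let $u_\pm=N(y\pm n)$. Their components $b_\pm$ point in opposite directions, so $|u_+-u_-|^2\ge|b_+|^2+|b_-|^2$. By Jensen's inequality,
$$\mathcal A(u)=\mathbb E|\mathbb E_gu|^2\le\mathbb E\Big|\frac{u_++u_-}2\Big|^2\le1-\frac p2.\tag{13}$$

*Uniformity.* The law of $u$ is symmetric, so $Z_u(a)=\mathbb E\cosh(ta\cdot u)\ge1$. For unit vectors $a$, define
$$\gamma(a)=Z-Z_k(t|Pa|)\in[0,Z-1],\qquad\zeta(a)=Z_u(a)-Z_k(t|Pa|).$$
The kernel $\cosh(ta\cdot a')-1$ is positive semidefinite. Let $\mathcal D^2$ be its quadratic form, evaluated on the law of $u$ minus the uniform law on the unit sphere of the range of $P$. Expanding this form, and applying Cauchy–Schwarz, we get
$$\mathbb E[Z_u(u)-Z]=\mathcal D^2-2\,\mathbb E\gamma(u),\qquad\zeta^2\le(\cosh t-1)\mathcal D^2.$$

For $z\ge1$ we have $\log z\ge\log Z+(z-Z)/Z-(z-Z)^2/(2Z)$. Also $(Z_u-Z)^2=(\zeta-\gamma)^2\le3\zeta^2+\frac32(Z-1)\gamma$. Convexity of $s\mapsto Z_k(t\sqrt s)$ gives $\gamma(u)\le\frac t2ZR|b|^2$. Together these yield
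$$U(u)-\log Z\ge\frac{1-\frac32(\cosh t-1)}Z\,\mathcal D^2-\frac{tp}2\,R\Big(2+\frac34(Z-1)\Big).\tag{14}$$

For $t\le1$, we have $\cosh t-1<2/3$ and $Z\le I_0(1)<1.27$. We also have $R<0.45$, because $R_2(t)\le R_2(1)<0.447$ and $R_k(t)\le t/k$. Hence $R(2+\frac34(Z-1))<0.992$. By (13) and (14), $L(W)\ge L(W_0)$, and equality requires $p=0$, $\mathcal D=0$ and $\mathcal A(u)=1$.

The condition $\mathcal A(u)=1$ says that $u$ does not depend on $g$, which forces $n=0$. The condition $\mathcal D=0$ forces $\mathbb Euu^T=P/k$, through the quadratic term of the kernel. If the eigenvalues $s_1\ge\dots\ge s_k$ of the content block of $Q$ were not all equal, then $\mathbb Euu^T$ would have the eigenvalue
$$\mathbb E\frac{s_1c_1^2}{\sum_js_jc_j^2}>\mathbb E\frac{c_1^2}{|c|^2}=\frac1k.$$
So $Q$ is a multiple of $W_0$. ∎

### A.6 Proof of Theorem 2

For $k\ge3$, we have $\mathbb E|c|^{-2}=1/(k-2)$. By dominated convergence, this is the limit of $H(0)$ as $\rho\to1$. Equation (6) therefore gives $H(0)=\Phi_k(\rho)/(k-2)$. Also $H(\nu)=H(0)+O(\nu)$.

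Since $|\psi(s)-tRs|\lesssim\min(s,s^2)$, polar integration gives
$$\mathbb E\,\psi(|Dg|^2/|c|^2)=\frac{tR\|D\|^2}{k-2}+O(\nu^3).$$
Lemma 3 becomes
$$L(W)-L(W_0)\ge\kappa_1\alpha^2+\frac t{k-2}\Big[(\Phi_k(\rho)-R)\|D\|^2+\tfrac{k-1}k\Phi_k(\rho)\|Y\|^2\Big]-O(\nu^3\Lambda),\tag{15}$$
with equality up to the error when $X=I$ and $Y=0$. This proves (a).

For all $\rho$ near $1$, (15) makes $W_0$ the unique minimizer in a neighborhood that does not depend on $\rho$. Lemma 4 then proves (b).

For (c), a style correlation $\rho_s$ leaves $U$ unchanged. By the Hermite expansion in $g$, it changes $\mathcal A$ by at most $\rho_s\,\mathbb E|u-\mathbb E_gu|^2$. This is at most $\rho_s$ everywhere. Near $W_0$ it is at most $\rho_s\,\mathbb E|u-u_X|^2\lesssim\rho_s\nu^2$. A small $\rho_s$ thus preserves the quadratic growth in (15). In case (b), it also preserves the positive gap outside a neighborhood of $W_0$. ∎

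### A.7 Proof of Theorem 3

Let $k=2$, so that $R=I_1(t)/I_0(t)<1$.

*Step 1: the two logarithms.* We have
$$H(\nu)=\int_\nu^\infty\mu_0(\rho s/\sqrt\eta)\,e^{-s^2/2}\,\frac{ds}s.$$
For $\rho\ge1/2$, the bounds (5) give
$$2H(\nu)=\log\frac1{\max(\nu^2,\eta)}+O(1),\qquad H(0)-H(\nu)=O(\nu/\sqrt\eta).\tag{16}$$
The expansion $F_2(1-\eta)=\frac2\pi(\log(16/\eta)-2)+o(1)$ (Abramowitz and Stegun, 15.3.10), together with (6), gives
$$2H(0)=\log(16/\eta)-2+o(1).\tag{17}$$

Since $|c|^2$ is exponential with mean two, for $\sigma>0$ we have
$$\mathbb E\,\psi(\sigma/|c|^2)=\frac\sigma2\int_0^\infty\psi(1/z)\,e^{-\sigma z/2}\,dz.$$
The function $\psi(1/z)-tR/(1+z)$ is integrable. So the right side equals $\frac{tR}2\sigma\big(\log(1/\sigma)+\kappa_0+\chi(\sigma)\big)$ for a constant $\kappa_0$, where $\chi(\sigma)\to0$ as $\sigma\to0$ and $|\chi(\sigma)|\lesssim1+\sigma$.

Write $D^2=q\Omega$, with $q=\|D\|^2$, $\Omega\succeq0$ and $\operatorname{Tr}\Omega=1$. Substitute $\sigma=q\,g^T\Omega g\le q|g|^2$. By dominated convergence, as $q\to0$ and uniformly in $\Omega$,
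$$\mathbb E\,\psi\Big(\frac{|Dg|^2}{|c|^2}\Big)=\frac{tR}2\,q\Big(\log\frac1q+\kappa_0-S(\Omega)+o(1)\Big),\tag{18}$$
where $S(\Omega)=\mathbb E[g^T\Omega g\,\log(g^T\Omega g)]$. The function $S$ is continuous, strictly convex and orthogonally invariant. Its unique minimizer is therefore $I/m$.

*Step 2: a first bound on the minimizer.* Let $W$ be any minimizer of $L$ on the compact set $\mathcal B=\{\alpha\le\delta_0,\ \nu\le\delta_0\}$, where $\delta_0$ is a small constant independent of $\rho$. By Theorem 1, $L(W)<L(W_0)$.

Put $\Lambda_0=\log(1/\max(\nu^2,\eta))$. We have $\mathcal E\le\nu^2$ and $q\log(1/q)\le q\log(1/\nu^2)+\nu^2$. So (7), (16) and (18) give
$$\Lambda_0\big(q+\tfrac12\|Y\|^2\big)-Rq\log(1/\nu^2)\le O(\nu^2).$$
Fix $\theta$ with $1<\theta<1/R$. If $\nu^2\ge\eta^\theta$, then $\log(1/\nu^2)\le\theta\Lambda_0$, and the last display implies $\min(1-R\theta,\frac12)\,\Lambda_0\le O(1)$. This is false once $\delta_0$ and $\eta$ are small enough. Hence $\nu^2<\eta^\theta$.

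*Step 3: the asymptotics.* Let $\eta\to0$. On $\nu^2<\eta^\theta$, we have $\mathcal E=o(\nu^2)$ and $H(\nu)=H(0)+o(1)$. Define
$$q_*=\exp\big(-2H(0)/R+\kappa_0-S(I/m)-1\big).$$
By (17), $q_*$ is asymptotic to a positive constant times $\eta^{1/R}$. In particular, $q_*<\eta^\theta$ for small $\eta$.

Since $H(0)\to\infty$, equations (7) and (18) yield
$$L(W)-L(W_0)\ge\kappa_1\alpha^2+\|Y\|^2+\frac{tR}2\,q\Big(\log\frac q{q_*}-1+S(\Omega)-S(I/m)+o(1)\Big).$$
By the equality case of Lemma 3, the point $X=I$, $Y=0$, $D^2=q_*I/m$ has loss $L(W_0)-\frac{tR}2q_*(1+o(1))$. Comparing the two, with $z=q/q_*$, gives
$$\frac{2(\kappa_1\alpha^2+\|Y\|^2)}{tRq_*}+(z\log z-z+1)+z\big(S(\Omega)-S(I/m)\big)\le o(1)\,(1+z).$$
The three terms on the left are nonnegative. The second grows faster than linearly and vanishes only at $z=1$. It follows that $z\to1$, $\Omega\to I/m$ and $\alpha\to0$.

Thus $W$ lies in the interior of $\mathcal B$ and is a local minimum. Its singular values are those of $\operatorname{diag}(X,D)$ times $1+O(\nu)$. Therefore $s_1,s_2\to1$, and $s_j\sim q_*/m$ for all $j\ge3$. Since $\eta\sim2(1-\rho)$, this is the stated law.

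If $t\le1$, Lemma 4 places every global minimum in $\mathcal B$ for $\rho$ near $1$, so the same conclusions hold for each of them. ∎

### A.8 Proof of Proposition 2

Each image $f(P_j)$ is a closed polyhedron. Hence some ball around $0$ in $\mathcal S$ misses the images that do not contain $0$, and lies in the interior of the others.

On each piece of the second kind, the affine map $f_j$ is onto $\mathcal S$. Given $\hat x$, this piece contributes the density
$$p_j(z)\,\Pr\big(x\in P_j\mid f_j(x)=z,\ \hat x\big),$$
where $p_j$ is the Gaussian density of $f_j(x)$. This is bounded uniformly in $\hat x$ and positive on the interior of $f(P_j)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so it is log-concave, and hence continuous on that interior.

Lemma 2 thus applies with $h\equiv1$. Adding $\varepsilon e$ to the output bias, for a unit vector $e\perp\mathcal S$, lowers the loss by $(\kappa+o(1))\phi_r(\varepsilon)$. Choose the sign of $e$ so that its inner product with the current bias is nonpositive. The weight decay term then increases by at most $O(\varepsilon^2)=o(\phi_r(\varepsilon))$. ∎
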